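# Pinwheels and the Nyquist Density in the Gaussian Limit of Self-Organized Orientation Maps

Claude

*Autonomous unpublished manuscript*

**In a model of cortical self-organization with long-range interactions, the average number of pinwheels per squared column spacing tends to π. This number is also the Nyquist density of planar signals that contain no wavelength shorter than the column spacing. Here, we ask whether the pinwheel centers, used as sample points, determine such signals. For the isotropic Gaussian map obtained from random planforms in the limit of infinite interaction range, we prove that they do. Almost surely, no nonzero square-integrable signal in this band vanishes at all pinwheels. No lattice of the same density has this property. More generally, a stationary selection of pinwheels determines the signals in a given part of the band exactly when its density is at least the area of that part. Any such selection of positive density also determines the map itself, up to a real linear transformation, among single-wavelength fields of polynomial growth. All statements concern noiseless samples. For random planforms of finite order, we show that the mean squared interpolation error tends to zero as the order grows.**

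## 1 Introduction

In the primary visual cortex of many mammals, neurons are arranged by preferred stimulus orientation in a roughly repetitive map. The map has point singularities, the pinwheel centers, whose number per squared column spacing is a dimensionless measure of its layout. Wolf [1] proposed a Swift–Hohenberg model in which long-range interactions stabilize quasiperiodic maps of a single wavelength. Kaschube, Schnabel and Wolf [2] found that the average pinwheel density of these maps tends to π with growing interaction range. Values close to π were later measured in several species [3].

In [2], the number π comes out of a Gaussian integral, but it has a second meaning. The spatial frequencies of the map lie on a circle, and π is the area enclosed by this circle. It is therefore the number of degrees of freedom per unit area of signals with frequencies inside the circle. The limiting map has exactly one pinwheel for each of these degrees of freedom. To our knowledge, it has not been asked whether the pinwheels actually resolve them.

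Here, we show that they do. We first describe the maps and the sampling problem, and then state the results.

### 1.1 Planforms and their large $n$ limit

Lengths are measured in column spacings and frequencies in cycles per column spacing. The critical circle consists of the vectors $k=k(\alpha)=(\cos\alpha,\sin\alpha)$ and bounds the unit disc $\mathbb D$. The essentially complex planforms of [1, 2] are

$$z_n(x)=\sqrt{\tfrac2n}\sum_{j=0}^{n-1}e^{i(2\pi l_jk_j\cdot x+\phi_j)},\qquad k_j=k(j\pi/n),\quad l_j=\pm1. \tag{1}$$

Their order $n$ grows with the interaction range. The preferred orientation is $\frac12\arg z_n$, and the pinwheels are the zeros of $z_n$.

We take all $\phi_j$ and $l_j$ independent, with $\phi_j$ uniform and $\langle l_j\rangle=m(k_j)$. Here $m$ is continuous, $m(-k)=-m(k)$ and $|m|<1$. The ensemble of [2] is $m=0$.

All derivatives of $z_n$ have bounded second moments. By the central limit theorem, $z_n$ therefore converges in law, locally in $C^1$, to the centered Gaussian field $z$ with

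$$\langle z(x)\bar z(0)\rangle=\frac1\pi\int_0^{2\pi}e^{2\pi ik\cdot x}\,(1+m(k))\,d\alpha,\qquad \langle z(x)z(0)\rangle=0. \tag{2}$$

The covariance tends to zero, so $z$ is mixing. The Kac–Rice calculation of [2] gives its pinwheel density,

$$\rho=\sqrt{\pi^2-8\xi^2},\qquad \xi=\frac14\Big|\int_0^{2\pi}k\,m(k)\,d\alpha\Big|. \tag{3}$$

For $m=0$, the field is Berry's complex random wave and $\rho=\pi$ [4]. The fluctuations of its pinwheel count are also known [5].

### 1.2 Band-limited signals

Let $S\subset\mathbb R^2$ be bounded and measurable, with area $|S|>0$, and put $e_p(k)=e^{2\pi ik\cdot p}$. The Paley–Wiener space $PW_S$ consists of the signals $f(p)=\int_S g\,e_p\,dk$ with $g\in L^2(S)$. They are entire functions of $p\in\mathbb C^2$.

For a point set $A$, let $V(A)\subset L^2(S)$ be the closed span of the $e_p$ with $p\in A$, and let $P_A$ be the projection onto it. We say that $A$ *determines* $PW_S$ if only the zero signal vanishes on $A$. This is equivalent to $V(A)=L^2(S)$.

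The *rank* of a stationary random set $A$ is

$$r_S(A)=\big\langle\|P_Ae_0\|^2\big\rangle\le|S|. \tag{4}$$

Equality holds exactly when $A$ almost surely determines $PW_S$. If an independent Gaussian signal with flat spectrum on $S$ is optimally interpolated from its values on $A$, the relative mean squared error is $1-r_S(A)/|S|$.

Landau [6] showed that stable sampling requires a density of at least $|S|$, the Nyquist density. In the plane, however, this density does not by itself make a set determining. A lattice determines $PW_{\mathbb D}$ only if the translates of $\mathbb D$ by the dual lattice do not overlap. This requires a density of at least $2\sqrt3>\pi$ [7].

The pinwheels themselves give a second example. If $\psi$ is a Schwartz function with spectrum close to the origin, then $\psi z$ vanishes at every pinwheel. Its spectrum lies in an annulus of arbitrarily small area.

### 1.3 Completeness of random point sets

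Determining sets of exactly the critical density are known in several settings. On the line they include certain independently perturbed lattices [8] and the sine process [9]. Bufetov, Qiu and Shamov [10] proved that the determinantal process of a reproducing kernel space determines that space. There are also deterministic constructions that work for many spectra at once [11, 12], and a criterion for separated sets that are assumed to be interpolating for slightly smaller spectra [13].

Lyons and Zhai [14] treated zeros of Gaussian analytic functions of one variable by Jensen's formula. A sampling problem motivated by orientation maps, with sample points on shifted lattices, was studied by Barbieri [15].

These results do not cover pinwheels, which are the real common zeros of two functions of two variables. Our approach adapts two ideas from algebraic geometry. One is Harris's uniform position principle [16], according to which monodromy makes the points of a generic intersection interchangeable. The other is Max Noether's theorem that a polynomial vanishing on a transversal intersection of two plane curves is a combination of their equations.

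### 1.4 Results

A *selection* is a subset of the pinwheels of $z$ chosen by a measurable rule that commutes with translations. The rule may use an independent marked Poisson process. Examples are all pinwheels, those of positive charge, and an independent thinning. We write $d(A)$ for the density of $A$.

**Theorem 1.** *Let $z$ be the field (2), $A$ a selection, and $S\subset\mathbb D$ a measurable set of positive area. Then*

$$r_S(A)=\min\{d(A),|S|\}.$$

*If $|S|\le d(A)$, then $A$ almost surely determines $PW_S$. Otherwise it almost surely does not. In particular, for $m=0$ the pinwheels almost surely determine $PW_{\mathbb D}$.*

**Theorem 2.** *Let $z$ be the field (2) and $A$ a selection with $d(A)>0$. Almost surely, every solution of $\nabla^2u+4\pi^2u=0$ that has polynomial growth and vanishes on $A$ is of the form $u=c_1z+c_2\bar z$ with constants $c_1,c_2\in\mathbb C$.*

## 2 Calculation of the rank

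First, we extend the map to $\mathbb C^2$, where pinwheels that annihilate survive as complex zeros, and show that deforming the map conserves the rank. Second, we use collisions of zeros to show that a set with any excess of density over rank spans as much as all complex zeros together. Third, we identify the signals that vanish at all complex zeros.

Until Section 2.8, $S$ is any bounded measurable set of positive area and $r=r_S$.

### 2.1 Dimension per unit area

Our probability space carries $z$, a sequence of independent copies of $z$, and the Poisson process. Real translations act on it ergodically. A *configuration* is a measurable random set $A\subset\mathbb C^2$ that is covariant under these translations and has finite density

$$d(A)=\big\langle\#\{p\in A:\operatorname{Re}p\in Q\}\big\rangle,\qquad Q=[0,1)^2.$$

Configurations that agree almost surely are identified. We use the mass transport principle: under a covariant transport, the mean mass sent from $Q$ equals the mean mass received in $Q$. In particular, covariant bijections preserve density.

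Call $A$ *tame* if there are deterministic bounds on $|\operatorname{Im}p|$ and on the number of points with real part in any unit disc. Every configuration is an increasing union of tame ones. For tame $A$, the operator

$$T_A:\ell^2(A)\to L^2(S),\qquad T_Ac=\sum_pc_pe_p,$$

is bounded by a deterministic constant. This follows by applying the mean value inequality to $|f|^2$ around each point of $A$.

We use the von Neumann dimension of covariant random subspaces [17]. For uniformly bounded covariant operators on $L^2(S)$ and on $\ell^2(A)$, respectively, put

$$\tau(X)=\big\langle(Xe_0,e_0)\big\rangle,\qquad \tau(X)=\Big\langle\sum_{\operatorname{Re}p\in Q}X_{pp}\Big\rangle.$$

Plancherel's theorem and mass transport give $\tau(X^*X)=\tau(XX^*)$, also for operators between two such spaces. The dimension of a closed covariant subspace is the trace of its projection, and it vanishes only for the zero subspace. By polar decomposition, the closure of the range of $X$ has the same dimension as $(\ker X)^\perp$.

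Thus $r(A)=\dim V(A)$ and $d(A)=\dim\ell^2(A)$. For tame $B$,

$$r(A\cup B)-r(A)=d(B)-\dim\ker\big(T_B^*(1-P_A)T_B\big). \tag{5}$$

The rank is continuous under increasing unions. Hence, for all configurations $B$ and $A'\subset A$,

$$0\le r(A\cup B)-r(A)\le r(A'\cup B)-r(A')\le d(B). \tag{6}$$

Define the *excess* $\nu(A)=d(A)-r(A)$. For tame $A$ it equals $\dim\ker T_A$. Let $\Pi$ be the projection onto this kernel, and call $A^\circ=\{p\in A:\Pi_{pp}>0\}$ the *core* of $A$. A configuration $A'\subset A$ has $\nu(A')=\nu(A)$ exactly when it contains the core.

We write $X_E$ for the compression of an operator $X$ to $\ell^2(E)$. For $E\subset A$, the kernel of $T_{A\setminus E}$ consists of the vectors in $\ker T_A$ that vanish on $E$. So $\nu(A)-\nu(A\setminus E)=d(E)-\dim\ker\Pi_E$, that is,

$$r(A)-r(A\setminus E)=\dim\ker\Pi_E. \tag{7}$$

### 2.2 Complex zeros

The real field $F=(F_1,F_2)=(\operatorname{Re}z,\operatorname{Im}z)$ extends to an entire map of $\zeta=x+iy\in\mathbb C^2$. Let $Z(F)$ be its zero set in $\mathbb C^2$. The real zeros are the pinwheels, and the sign of $\det DF$ gives their charge.

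Let $\mathcal H$ be the closure, under locally uniform convergence on $\mathbb C^2$, of the pairs of real trigonometric sums with frequencies on the critical circle. Then $F$ is a Gaussian element of $\mathcal H$. Since $1+m$ is bounded above and away from zero, the variance of every real linear functional of $F$ is within constant factors of its value for $m=0$. We refer to this as *comparison*. A functional of variance zero annihilates all plane waves, so the law of $F$ has full support in $\mathcal H$.

For $m=0$, the two components are independent, $\langle F_j(\zeta)^2\rangle=1$, and

$$\langle|F_j(\zeta)|^2\rangle=h(y)^2:=\frac1{2\pi}\int_0^{2\pi}e^{-4\pi k\cdot y}\,d\alpha\asymp\frac{e^{4\pi|y|}}{\sqrt{1+|y|}}. \tag{8}$$

The real and imaginary parts of $F_j(\zeta)$ are then independent, with variances $(h^2\pm1)/2$. For small $y$ we have $h^2-1\asymp|y|^2$.

**Lemma 1.** *Take finitely many distinct points of $\mathbb C^2$, no two of them conjugate. The derivatives of order at most two of an element of $\mathcal H$ can be prescribed at these points, subject only to the Helmholtz equation and to being real at real points. The corresponding Gaussian vector is nondegenerate.*

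*Proof.* Put $w=e^{i\alpha}$. On the critical circle, $e_\zeta=\exp(aw+b/w)$, where $(a,b)$ determines $\zeta$. An additional linear constraint would give an identity

$$\sum_jR_j(w)\exp(a_jw+b_j/w)=0$$

with nonzero rational functions $R_j$ and distinct pairs $(a_j,b_j)$. Take a shortest such identity, divide by its first term, and differentiate. The result is shorter, so each of its terms vanishes. The quotient of two original terms is therefore constant. This is impossible, because it has an essential singularity at $0$ or $\infty$. Nondegeneracy follows from full support. ∎

Let $G$ be an independent copy of $F$. The *speed* of a simple zero $p$ is $|DF(p)^{-1}G(p)|$.

**Lemma 2.** *With respect to $dx\,dy$, the non-real zeros have intensity at most $C(1+|y|)^{-3}$. Weighted by speed, their intensity is at most $C|y|^{-1}(1+|y|)^{-1}$. The real zeros, weighted by speed, have finite density.*

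*Proof.* We use the weighted Kac–Rice formula [18, Ch. 6]. By comparison, the probability density of $F(\zeta)$ at $0$ is at most $C/(h^4-1)$. The two intensities are bounded by this factor times the expectations, given $F(\zeta)=0$, of

$$|\det DF|^2\qquad\text{and}\qquad|\det DF|\,\|DF\|\,|G|.$$

This conditioning does not increase the moments of any seminorm of the centered Gaussian field $F$.

Let $|y|\le1$. If $F(\zeta)=0$, then also $F(\bar\zeta)=0$. Taylor's formula gives $|DF(\zeta)y|\le C|y|^2\|F\|_{C^2}$, where the norm is taken over a ball of fixed radius. Hence $|\det DF|\le C|y|\,\|F\|_{C^2}^2$, and both bounds follow.

Let $|y|\ge1$ and $k_0=-y/|y|$. At a zero, the derivative along a unit vector $e$ equals $\partial_eF-2\pi i(k_0\cdot e)F$. The variance of this expression is at most

$$C\int|(k-k_0)\cdot e|^2\,e^{4\pi|y|\,k\cdot k_0}\,d\alpha.$$

This is $O(h^2|y|^{-2})$ for $e=k_0$ and $O(h^2|y|^{-1})$ for $e\perp k_0$. The two expectations are therefore $O(h^4|y|^{-3})$ and $O(h^4|y|^{-2})$.

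For real zeros, the Kac–Rice integrand is at most $\|DF\|\,|G|$, which has finite mean. ∎

In particular, $Z(F)$ is a configuration.

### 2.3 Motion of zeros

Let $F,G$ be any two of our independent copies, and put

$$F_t=F\cos t+G\sin t,\qquad t\in\mathbb C.$$

For real $t$, the pair $(F_t,\partial_tF_t)$ has the same law as $(F,G)$. A real zero is a *fold* if $DF_t$ has rank one and $D^2F_t(v,v)$ is not in its range, where $v$ spans its kernel.

**Lemma 3.** *For fixed real $t$, all zeros of $F_t$ are almost surely simple. Almost surely, for every real $t$, the map $F_t$ has at most one non-simple zero, and such a zero is a fold.*

*Proof.* A smooth, pointwise nondegenerate Gaussian map with $a$ real parameters almost surely misses a given semialgebraic set of codimension $b>a$. Indeed, a compact parameter set is covered by $O(\epsilon^{-a})$ balls of radius $\epsilon$. On the event that the $C^1$ norm is below a given bound, each ball produces a hit with probability $O(\epsilon^b)$.

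By Lemma 1, this applies to the following events, with $t$ counted as a parameter.

| Event | Parameters | Codimension |
|---|---|---|
| A non-real, non-simple zero | 5 | 6 |
| Two non-simple real zeros at the same time | 5 | 6 |
| A non-simple real zero that is not a fold | 3 | at least 4 |

For fixed $t$, a non-simple real zero involves two parameters and three conditions. ∎

Near a fold at time $t_0$, solve one equation for one coordinate. By the Weierstrass preparation theorem, the other equation becomes

$$(w-c(t))^2=\Delta(t),\qquad \Delta(t_0)=0,$$

in the remaining coordinate $w$. The holomorphic function $\Delta$ is not identically zero, because all zeros are simple at rational times. For complex $t\ne t_0$ near $t_0$ there are thus two simple zeros near the fold. If a circuit of $t$ around $t_0$ exchanges them, we say that they *collide*. This is the case when $\Delta$ has a simple zero, which describes the creation or annihilation of a pinwheel pair.

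Follow a zero in real time. At each fold that it meets, continue it by passing $t_0$ on a small half circle in the upper half plane. This defines its *upper trajectory*. The lower half plane gives the *lower trajectory*.

**Lemma 4.** *For fixed real $a,b$, the upper and lower trajectories almost surely define bijections $U^\pm_{a,b}:Z(F_a)\to Z(F_b)$. Each trajectory meets finitely many folds between $a$ and $b$.*

*Proof.* By the local description at simple zeros and folds, a bounded trajectory converges at the end of its interval of definition and can be continued. Its folds cannot accumulate. It remains to exclude escape to infinity.

Distinct trajectories of the same kind occupy distinct zeros, except at folds. By mass transport and Lemma 2, their mean total length per unit area inside $\{|y|\le Y\}$ is finite. Inside the shell $Y\le|y|\le2Y$, this length is bounded independently of $Y\ge1$. The trajectories that cross the shell therefore have density $O(1/Y)$.

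Consequently, every trajectory almost surely has bounded imaginary part, and hence finite length. The same argument applies backward in time and gives the inverse map. ∎

### 2.4 Conservation of rank

**Lemma 5.** *Every configuration $A\subset Z(F_a)$ satisfies $r(U^\pm_{a,b}A)=r(A)$.*

*Proof.* Consider the polygonal path through $a$, $a\pm i\delta$, $b\pm i\delta$ and $b$. For each $p\in A$ and all sufficiently small $\delta$, the zero $p$ continues along this path as a simple zero and ends at $U^\pm_{a,b}p$.

By (6), we may discard a part of $A$ of arbitrarily small density. We may therefore assume that $A$ is tame and that all its points continue as simple zeros $p(t)$ on one deterministic, simply connected neighborhood $W$ of one such path. We may also assume that $|p(t)-p|$ is uniformly bounded.

Let $A(t)=\{p(t):p\in A\}$. The operators $T(t)c=\sum_pc_pe_{p(t)}$ on $\ell^2(A)$ are uniformly bounded and holomorphic in $t$.

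First, we show that

$$r(A(t))\ge r(A(b))\quad\text{for almost every real }t\in W. \tag{9}$$

Let $P$ be the spectral projection of $T(b)^*T(b)$ for the interval $[1/j,\infty)$, and put

$$Y(t)=P\,T(b)^*T(t)\,P+1-P.$$

Then $Y(b)$ is invertible. As in Brown [19], the function $\tau\log(Y^*Y)$ is subharmonic. Indeed, it is the decreasing limit of $\tau\log(Y^*Y+\epsilon)$, and

$$\partial_t\partial_{\bar t}\,\tau\log(Y^*Y+\epsilon)=\epsilon\,\tau\big((Y^*Y+\epsilon)^{-1}Y'^*(YY^*+\epsilon)^{-1}Y'\big)\ge0.$$

A subharmonic function on a domain, if not identically $-\infty$, is finite outside a polar set, and hence almost everywhere on each line [20]. Wherever our function is finite, $Y(t)$ is injective, so that $r(A(t))\ge\tau(P)$. Letting $j\to\infty$ proves (9).

Second, we show that the time $a$ is not exceptional. For real $s$, the substitution $R_s:(F,G)\mapsto(F_s,\partial_sF_s)$ preserves the probability measure and commutes with translations. Therefore

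$$A^s(t)=A(t-s)\circ R_s$$

is a holomorphic family of simple zeros of $F_t$, with $r(A^s(t))=r(A(t-s))$. For small $s$, these families are defined on a common disc around $a$. Two branches of simple zeros that agree at $a$ agree on this disc. So the density of the symmetric difference $A^s(t)\triangle A^{s'}(t)$ does not depend on $t$.

The configurations in $Z(F_a)$, with distance $d(A'\triangle A'')$, form a separable metric space, since they are the measurable sets of a finite Borel measure. Given $\epsilon>0$, there are thus a value $s'$ and a non-null set of values $s$ for which $A^s(a)$ is within $\epsilon$ of $A^{s'}(a)$. For these $s$, (6) gives

$$r(A(a+s-s'))=r(A^{s'}(a+s))\le r(A^s(a+s))+\epsilon=r(A(a))+\epsilon.$$

With (9), this shows that $r(A(b))\le r(A(a))$. Exchanging $a$ and $b$ gives equality. ∎

### 2.5 Pinwheel collisions

A small loop in the time plane exchanges a sparse set of pairs of zeros. The next lemma lets us treat these pairs as if they were exchanged one at a time.

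**Lemma 6.** *Let $X\ge0$ be a uniformly bounded covariant operator on $\ell^2(A)$ with all $X_{pp}>0$. For each integer $L$, let $(E_I)$ be a finite family of configurations in $A$. Suppose that each point lies in at most $N$ of them, with $N$ fixed. Suppose also that any two distinct points share no $E_I$ once $L$ is large enough, depending on the pair. Then*

$$\sum_I\dim\ker X_{E_I}\to0\qquad(L\to\infty).$$

*Proof.* Remove from $E_I$ the points with $X_{pp}<\delta$. This lowers the dimension of the kernel by at most their density. Let $Y$ be the off-diagonal part of the remaining compression. Every vector $c$ in the kernel of that compression satisfies $\|Yc\|\ge\delta\|c\|$, so the kernel has dimension at most $\delta^{-2}\tau(Y^2)$. The sum is therefore at most

$$N\,d(\{p:X_{pp}<\delta\})+\frac N{\delta^2}\Big\langle\sum_{\operatorname{Re}p\in Q}\sum_{q\ne p}|X_{pq}|^2\,\mathbf 1\{p,q\text{ share some }E_I\}\Big\rangle.$$

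Since $\sum_q|X_{pq}|^2\le\|X\|^2$, the second term tends to zero by dominated convergence. Now let $\delta\to0$. ∎

Call a configuration $\Gamma\subset Z(F)$ *closed* if every strictly larger configuration in $Z(F)$ has larger rank. Equivalently, $e_q\notin V(\Gamma)$ for all $q\in Z(F)\setminus\Gamma$. Call it *cyclic* if every strictly smaller configuration has smaller excess. Both notions come from matroid theory. By Lemma 5, the maps $U^\pm$ preserve them.

**Lemma 7.** *Let $\Gamma\subset Z(F)$ be closed and cyclic. Almost surely, during $0\le t\le\pi/2$, no upper trajectory starting in $\Gamma$ collides with one starting outside $\Gamma$.*

*Proof.* Exhaust $\Gamma$ by increasing tame configurations $A_N$ whose trajectories meet at most $N$ folds each. The union of the cores $A_N^\circ$ has excess $\lim\nu(A_N)=\nu(\Gamma)$. Since $\Gamma$ is cyclic, this union is $\Gamma$.

Suppose that the lemma fails. Then there are a core $A=A_N^\circ$ and a tame configuration $B\subset Z(F)\setminus\Gamma$ with $d(B)>0$ such that every $q\in B$ collides with a point of $A$. Let $\theta(q)$ be the first time this happens. By Lemma 3, distinct points of $B$ have distinct times $\theta(q)$.

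Divide $[0,\pi/2]$ into $L$ equal intervals. Almost surely no fold occurs at a division point. For each interval $I=[a,b]$, define a permutation of $Z(F)$ by

$$\mu_I=U^+_{b,0}\,U^-_{a,b}\,U^+_{0,a}.$$

It fixes every zero whose upper trajectory meets no fold during $I$. If two trajectories meet at a fold during $I$ and meet no other fold during $I$, then $\mu_I$ preserves this pair. It exchanges the two if they collide.

Put

$$E_I=A\setminus\mu_IA,\qquad B_I=\{q\in B\cap\mu_IA:\theta(q)\in I\}.$$

Each trajectory meets finitely many folds, so each $q\in B$ belongs to some $B_I$ once $L$ is large. Hence

$$\sum_Id(B_I)\to d(B)>0. \tag{10}$$

By Lemma 5 and (6),

$$r(A)=r(\mu_IA)\ge r\big((A\setminus E_I)\cup B_I\big)\ge r(A\setminus E_I)+r(A\cup B_I)-r(A).$$

Let $\Pi$ be the projection onto $\ker T_A$, and let $X=T_B^*(1-P_A)T_B$. By (5) and (7), the last inequality reads

$$d(B_I)\le\dim\ker X_{B_I}+\dim\ker\Pi_{E_I}. \tag{11}$$

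Both operators have positive diagonal: $\Pi$ because $A$ is a core, and $X$ because $\Gamma$ is closed. The sets $B_I$ satisfy the hypotheses of Lemma 6 because the times $\theta(q)$ are distinct.

The sets $E_I$ satisfy them as well. A point can lie in $E_I$ only if it meets a fold during $I$, so it lies in at most $N$ of these sets. Suppose that two given points lie in a common $E_I$ for a sufficiently large $L$. Then each meets exactly one fold during $I$, and they do so at the same time. By Lemma 3 it is the same fold. So $\mu_I$ preserves the pair and both points lie in $\mu_IA$, contrary to the definition of $E_I$.

By Lemma 6, the sum of (11) over $I$ tends to zero. This contradicts (10). ∎

### 2.6 Uniform position

Next, we show that collisions connect all zeros. For $H^0,\dots,H^J\in\mathcal H$, we follow zeros along the successive arcs $H^{j-1}\cos t+H^j\sin t$, $0\le t\le\pi/2$. Up to positive factors, these arcs are straight segments.

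**Lemma 8.** *Let $p\ne q$ be simple zeros of $H^0\in\mathcal H$, with $p$ real. Each of the following holds for some $J$ and a nonempty open set of $(H^1,\dots,H^J)$.*

*(a) If $q$ is real and its charge is opposite to that of $p$, the two zeros collide.*

*(b) If $q$ is not real, both zeros end as real zeros of $H^J$.*

*Proof.* By Lemma 1, choose $H_*\in\mathcal H$ with a fold at the origin and, elsewhere, a simple real zero with the charge of $p$. Choose $K\in\mathcal H$ with $K(0)$ outside the range of $DH_*(0)$.

For the family $H_*+\epsilon K$, the function $\Delta$ has a simple zero at $\epsilon=0$. On one side there are two real zeros of opposite charge near the origin. On the other side there are two non-real zeros. For small $\epsilon$, the segment between $H_*-\epsilon K$ and $H_*+\epsilon K$ makes this pair collide, while the additional zero stays real and simple. The same holds for all nearby segments.

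It remains to bring $(H^0,p,q)$ to a suitable end of this segment. In case (a), we bring $p$ and $q$ to the real pair. In case (b), we bring $p$ to the additional zero and $q$ to one of the non-real zeros.

The space of pairs of distinct real points is connected. So are $\mathbb C^2\setminus\mathbb R^2$, the group $GL_2(\mathbb C)$, and the set of real matrices with determinant of a given sign. We can therefore choose paths of positions $p_s,q_s$, and of invertible derivatives there, with the required end values.

By Lemma 1, the elements of $\mathcal H$ that vanish at $p_s,q_s$ with these derivatives form a nonempty affine space. Locally in $s$, an element can be chosen continuously through any given one. A partition of unity gives a continuous path $H_s$ with the required ends. By the implicit function theorem, the two zeros stay simple and close to $p_s,q_s$ along every polygon sufficiently close to this path. ∎

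**Proposition 9.** *If a selection $A$ has $r(A)<d(A)$, then $V(A)=V(Z(F))$ almost surely. Consequently, every selection satisfies*

$$r(A)=\min\{d(A),\,r(Z(F))\}. \tag{12}$$

*Proof.* Choose a tame selection in $A$ with positive excess, and let $A_1$ be its core. Put

$$\Gamma=\{q\in Z(F):e_q\in V(A_1)\}.$$

This configuration is closed and has positive density.

It is also cyclic. Suppose that removing $B\subset\Gamma$ leaves the excess unchanged, so that the rank drops by $d(B)$. By (6), adding any $B'\subset B$ to any part of $\Gamma\setminus B'$ then raises the rank by $d(B')$. Taking $B'=B\cap A_1$ gives $\nu(A_1\setminus B')=\nu(A_1)$, so $B\cap A_1$ is empty. Adding $B$ to $A_1$ must then raise the rank by $d(B)$. But it does not raise the rank at all, so $B$ is empty.

Let $F^0=F,F^1,F^2,\dots$ be our independent copies. Transport $\Gamma$ by upper trajectories along the successive arcs. This gives closed and cyclic configurations $\Gamma^j\subset Z(F^j)$.

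Given $F^0,\dots,F^j$ and the Poisson process, the set $\Gamma^j$ is fixed. Any finite number of later copies still falls into a given nonempty open set with positive probability. By Lemmas 7 and 8(a), $\Gamma^j$ therefore almost surely does not separate two real zeros of opposite charge. Both charges occur almost surely, by Lemma 1, full support and ergodicity. So each $\Gamma^j$ contains all real zeros of $F^j$ or none.

The same conditioning, now with Lemma 8(b), shows that $\Gamma$ does not separate a real zero from a non-real one. Thus $\Gamma$ is empty or equal to $Z(F)$. It has positive density, so ergodicity gives $\Gamma=Z(F)$ almost surely. ∎

### 2.7 Signals vanishing at all complex zeros

The following version of Noether's theorem uses the Koszul complex, as in Hörmander [21], together with the Cauchy transform argument familiar from Hartogs's extension theorem.

**Lemma 10.** *Almost surely, the following holds for all $0\le\kappa<2$ and $\epsilon>0$. If an entire function $f$ vanishes on $Z(F)$ and*

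$$|f(x+iy)|\le M(1+|x|)^{-3}e^{2\pi\kappa|y|}, \tag{13}$$

*then $f=a_1F_1+a_2F_2$ with entire functions satisfying*

$$|a_j(x+iy)|\le CM(1+|x|)^3e^{2\pi(\kappa-1+\epsilon)|y|}. \tag{14}$$

*The constant $C$ depends only on $F$, $\kappa$ and $\epsilon$. If $\kappa<1$, then $f=0$.*

*Proof.* We have $|F|^{-7/2}\le|\operatorname{Re}F|^{-7/4}|\operatorname{Im}F|^{-7/4}$. Comparison of the Gaussian densities gives $\langle|F|^{-7/2}\rangle\le C(h^4-1)^{-7/8}$. By Hölder's inequality,

$$\langle|F|^{-1}\rangle\le C(h^4-1)^{-1/4},\qquad \langle\|DF\|\,|F|^{-3}\rangle\le Ch\,(h^4-1)^{-3/4}.$$

Both bounds are integrable near $y=0$. With (8), it follows that almost surely, for every $\delta>0$,

$$\int_{\mathbb C^2}\frac{e^{-\delta|y|}}{(1+|x|)^3}\left(\frac{|F|}{e^{2\pi|y|}}+\frac{e^{2\pi|y|}}{|F|}+\frac{e^{4\pi|y|}\|DF\|}{|F|^3}\right)dx\,dy<\infty. \tag{15}$$

Fix such an $F$, with simple zeros. By the mean value inequality, $|F|\le C(1+|x|)^3e^{(2\pi+\delta)|y|}$.

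Define

$$\beta_j=\frac{f\bar F_j}{|F|^2},\qquad \eta=\eta_1\,d\bar\zeta_1+\eta_2\,d\bar\zeta_2=f\,\frac{\bar F_2\,d\bar F_1-\bar F_1\,d\bar F_2}{|F|^4}.$$

Away from the zeros,

$$\beta_1F_1+\beta_2F_2=f,\qquad\bar\partial\beta_1=F_2\eta,\qquad\bar\partial\beta_2=-F_1\eta,\qquad\bar\partial\eta=0.$$

Near a zero $p$ we have $\beta_j=O(1)$ and $\eta=O(|\zeta-p|^{-2})$, because $f(p)=0$. In real dimension four, these singularities produce no boundary terms. The identities therefore hold as distributions on $\mathbb C^2$.

Take $\delta$ so small that $\lambda=2\pi(2-\kappa)-\delta>0$. By (13) and (15), $\int|\eta|\,e^{\lambda|y|}\le CM$. Put

$$v(\zeta)=\frac1\pi\int_{\mathbb C}\frac{\eta_1(w,\zeta_2)}{\zeta_1-w}\,d^2w.$$

Then $\bar\partial_1v=\eta_1$. The equation $\bar\partial_2\eta_1=\bar\partial_1\eta_2$ gives $\bar\partial_2v=\eta_2$. Here we test it against Cauchy transforms of test functions, which is allowed because $\eta$ is integrable. Moreover,

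$$\int_{B(\zeta,1)}|v|\le C\int_{|w_2-\zeta_2|\le1}\frac{|\eta(w)|}{1+|w_1-\zeta_1|}\,d^4w.$$

The right side tends to zero as $\zeta\to\infty$, and it is at most $CMe^{-\lambda|y_2|}$.

Repeat the construction after a real rotation of the coordinates. The new solution differs from $v$ by an entire function that tends to zero, so it equals $v$. Choosing the second axis along $y$ gives

$$\int_{B(\zeta,1)}|v|\le CMe^{-\lambda|y|}.$$

The functions $a_1=\beta_1-F_2v$ and $a_2=\beta_2+F_1v$ are entire, and $a_1F_1+a_2F_2=f$. By (15), the integral of $|\beta_j|$ over $B(\zeta,1)$ is at most $CMe^{(2\pi(\kappa-1)+\delta)|y|}$. For small $\delta$, the mean value inequality now gives (14).

If $\kappa+\epsilon<1$, then each $a_j$ is a polynomial that tends to zero as $|y|\to\infty$. So $a_j=0$ and $f=0$. ∎

### 2.8 Rank in the large $n$ limit

We can now prove Theorem 1. Suppose first that $S\subset\kappa\mathbb D$ with $\kappa<1$, and let $f\in PW_S$ vanish on $Z(F)$. Multiply $f$ by a nonzero Schwartz function with spectrum in a sufficiently small disc. The product satisfies (13) with an exponent below one, so $f=0$. Hence $r_S(Z(F))=|S|$, and (12) gives

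$$r_S(A)=\min\{d(A),|S|\}.$$

Now let $S\subset\mathbb D$ be arbitrary. The rank increases with $S$, because the kernels of the operators $T_A$ decrease. Applying the formula to $S\cap\kappa\mathbb D$ and letting $\kappa\to1$ gives the lower bound. The upper bound follows from (4) and (6).

If $|S|\le d(A)$, then $r_S(A)=|S|$, and $A$ almost surely determines $PW_S$. Otherwise it fails to do so with positive probability, and hence almost surely by ergodicity. This proves Theorem 1. ∎

### 2.9 Reconstruction of the map

For Theorem 2, choose $0<\epsilon_0<1/3$ so small that the annulus $S=\{k:\big||k|-1\big|\le\epsilon_0\}$ has area less than $d(A)$. Then $r_S(A)<d(A)$. By Proposition 9, almost surely every signal in $PW_S$ that vanishes on $A$ vanishes on $Z(F)$.

Let $u$ be as in the theorem. Its spectrum lies on the critical circle, so it is entire and $|u(\zeta)|\le C(1+|\zeta|)^Ne^{2\pi|y|}$ for some $N$.

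For $\epsilon\le\epsilon_0$, choose $\psi_0$ with a smooth, even, nonnegative Fourier transform of integral one, supported in $\epsilon\mathbb D$. For real $x_0$, put $\psi=\psi_0(\cdot-x_0)$. Then $\psi(x_0+iy)\ge1$ for all $y$.

The signal $\psi u$ lies in $PW_S$ and vanishes on $A$, and hence on $Z(F)$. It satisfies (13) with $\kappa=1+\epsilon$ and $M\le C_\epsilon(1+|x_0|)^{N+3}$. By Lemma 10,

$$\psi u=a_1^\psi F_1+a_2^\psi F_2.$$

Let $\chi$ be a second function of the same kind, and put $b=\chi a^\psi-\psi a^\chi$. Then $b_1F_1+b_2F_2=0$. Differentiating at a zero of $F$, where $DF$ is invertible, shows that $b$ vanishes there. The components of $b$ satisfy (13) with $\kappa=3\epsilon_0<1$, so $b=0$.

The quotients $a^\psi/\psi$ therefore define a single entire map $a$ with $u=a_1F_1+a_2F_2$. Taking $x_0=x$ in (14) gives

$$|a(x+iy)|\le C_\epsilon(1+|x|)^{N+6}e^{4\pi\epsilon|y|}$$

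for every small $\epsilon$. By the Paley–Wiener–Schwartz theorem, the spectrum of $a$ is contained in $\{0\}$. Thus $a_1$ and $a_2$ are polynomials.

The Helmholtz equation for $u$ now reads

$$\sum_{j=1}^2\big(2\nabla a_j\cdot\nabla F_j+F_j\nabla^2a_j\big)=0. \tag{16}$$

Almost surely, the six functions $F_j,\partial_1F_j,\partial_2F_j$ are linearly independent over the polynomials. To see this, fix a degree and take six disjoint sets of real interpolation nodes for polynomials of that degree. Evaluating a relation at all nodes gives a square linear system. Its determinant is a polynomial in the values of the six functions. It is nonzero when, on the $i$-th set, the $i$-th function equals one and the others vanish. By Lemma 1, it is nonzero almost surely.

Hence (16) forces $\nabla a_j=0$. This proves Theorem 2. ∎

### 2.10 Finite range of interaction

Finally, we return to the planforms (1).

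**Corollary 11.** *Let $A_n$ be the set of real zeros of $z_n$, and let $S\subset\mathbb D$ have positive area. Then*

$$\liminf_{n\to\infty}r_S(A_n)\ge\min\{\rho,|S|\}.$$

*In particular, for $m=0$, the mean squared error of interpolating a signal with flat spectrum on $\mathbb D$ from the pinwheels of $z_n$ tends to zero.*

*Proof.* By Skorokhod's theorem, we may couple the fields so that $z_n\to z$ almost surely, locally in $C^1$. Let $A$ be the pinwheel set of $z$. Every point of $A$ is a simple zero, and hence a limit of points of $A_n$. Since $e_p$ depends continuously on $p$,

$$\limsup_n\operatorname{dist}(e_0,V(A_n))\le\operatorname{dist}(e_0,V(A)).$$

Fatou's lemma and Theorem 1 give the claim. ∎

## 3 Discussion

We calculated how many degrees of freedom of a band-limited signal are fixed by its values at the pinwheels of the Gaussian limit map. For spectra inside the critical circle, every pinwheel contributes one, until none are left.

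This singles out the density π. Consider any nonzero stationary single-wavelength map of polynomial growth with pinwheel density $\rho$. By (6) and the example $\psi z$ of Section 1.2, its pinwheels can almost surely determine the disc $\kappa\mathbb D$ only if

$$\kappa\le\min\{1,\sqrt{\rho/\pi}\}.$$

A density above π therefore gives no wider disc, and a density below π cannot cover the critical one. By Theorem 1, all the maps (2) attain this bound. The isotropic map reaches the widest possible band with the fewest possible pinwheels. For anisotropic maps, the factor $\sqrt{1-8\xi^2/\pi^2}$ found in [2] is exactly the fraction of the critical band that the pinwheels resolve.

Theorem 2 shows that pinwheel positions also fix the layout of the orientation domains. The spatial mean of $(c_1z+c_2\bar z)^2$ is $4c_1c_2$. Among fields for which this mean vanishes, as it does for all essentially complex planforms, the positions thus determine the preferred orientations up to a constant shift and a reflection. The charge of one pinwheel removes the reflection. An independent thinning misses any given bounded region with positive probability, so the pinwheels outside that region already suffice.

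The exact statements concern the limit $n\to\infty$ of the planform ensemble, which describes the model close to threshold. For finite $n$ we proved only Corollary 11, without a rate. Whether the rank formula holds exactly at finite order remains open. The proofs also give no stability under noise, and they do not suggest that the cortex reads out signals at its pinwheels. A comparison with imaging data would require the interpolation error for noisy samples from a finite area, which Theorem 1 does not provide.
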